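# Selfish-Robust Multi-Player Bandits with Click Feedback Only

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-player bandit without sensing, players who pull the same arm get no reward, and nobody can tell a collision from a missed click. Protocols that a selfish player cannot exploit are known under richer feedback. For this model, Boursier and Perchet proved an impossibility theorem and asked whether it persists for more reasonable selfish strategies. We approach the problem by treating collisions as click-deletion attacks. When the number of players $M$ is unknown, we show that the impossibility persists for a deviator who treats the arms symmetrically and is herself a no-regret learner. When $M$ is known and there are more arms than players, we show that a robust protocol for all positive click probabilities exists if and only if $M\ge3$. For $M\ge 3$, our protocol has $O(\log T)$ regret and is an $O(\log T)$-Nash equilibrium whenever the $M$ best arms are unique. For $M=2$, robustness is possible for every number of arms exactly when the click probabilities are confined within a factor of two.

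## 1 Introduction

In a multi-player bandit, $M$ players repeatedly choose among $K$ arms, and those who choose the same arm receive nothing [3]. The weakest standard feedback is *no sensing*, where a player sees only its own binary reward, which we call a click. Cooperative players can achieve logarithmic regret with this feedback [4, 5, 6]. However, nothing forces a player to cooperate, so one would like the protocol to be an approximate Nash equilibrium as well.

Boursier and Perchet [2] constructed such protocols when players also observe the draw of the arm or the collision indicator. Without sensing, they showed that no protocol has $o(T)$ regret and is an $o(T)$-Nash equilibrium for all $M$ and all means. Their deviator sits on the best arm from the first round, so the others see a game with one player fewer and a worthless arm. They left open whether robustness is possible against more reasonable selfish strategies. Their argument also does not cover known $M$ and positive means, which are common assumptions without sensing.

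Our starting point is the work of Zuo et al. [1] on attacks with click feedback. Their attacker deletes clicks until every competing arm falls below a conservative estimate of a target, and the feedback stays valid and binary throughout. A collision is such a deletion. A selfish player can therefore disguise a good arm as an ordinary one, and the other players can use the same attack to push all her options below her fair share. The difficulty is that their attack needs estimates of the means, and she is corrupting those estimates.

**Table 1.** Summary of the settings and results, for $K>M$.†

| Players | Means | Regret | Gain from deviating | Result |
|---|---|---|---|---|
| unknown, $M\in\{1,2\}$ | positive | $o(T)$ | nearly $T/2$, by a blind learner | Theorem 1 |
| $M=2$ | ratio above 2 allowed, $K$ large | any | $\Omega(T)$ | Theorem 2 |
| $M\ge3$ | at least $\mu_0>0$ | $O(D(T))$ | $O(D(T))$ | Theorem 3 |
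| $M=2$ | at least $\mu_0$, ratio at most 2 | $O(D(T))$ | $O(D(T)+\sqrt T)$ | Theorem 4 |

† $D(T)=\min\{\Delta^{-2}\log T,\ T^{2/3}\log^{1/3}T\}$, where $\Delta$ is the gap between the $M$-th and $(M+1)$-th largest means.

**Contributions.** Table 1 lists our results. To our knowledge, they include the first selfish-robust protocols without sensing. The technical contributions are the following.

1. We give a deviation that finds the best arm even if the other player guards it, and then hides it behind feedback that could have arisen by chance.
2. We identify a *hiding value* that bounds, from both sides, what a deviator can earn against one opponent.
3. We show that deletion cannot be hidden from two opponents. It leaves a rank-one pattern in the covariance of their clicks, which reveals either all means or her location.
4. We show that she cannot profit from stopping them comparing their clicks. To jam a message she must stay on one arm, and this lets the receiver measure the others.

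Complete proofs are in the appendix.

**Related Work.** The closest work is [2]. We take from it the equilibrium notion, the use of permanent punishment, and the form of the punishing probabilities for known means. Communication through collisions is due to [5]. The no-sensing algorithms in [4, 5, 6], and the recent one for adversarial rewards in [7], assume cooperative players.

Reward attacks on bandits were introduced in [8], and [9] attacks an unknown victim through its regret guarantee. We borrow probabilistic deletion and conservative estimation from [1], which has one learner and an external attacker.

Several other ingredients have older relatives. The attack in Section 3.2 is a non-revealing strategy in the sense of [10]. Our roll call resembles radio resource testing [11], and our bit encoding resembles integrity codes [12]. Recovering a vector from off-diagonal covariances is a standard device, used for example in [13].

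## 2 Preliminaries

**Multi-player bandit without sensing.** There are $K$ arms, $M<K$ players and a known horizon $T$. In round $t$, the players simultaneously pull arms $a_{i,t}$, and the arms draw independent $X_{k,t}\sim\mathrm{Bernoulli}(\mu_k)$. Player $i$ receives and observes only
$$r_{i,t}=X_{a_{i,t},t}\,\mathbb I\{a_{j,t}\ne a_{i,t}\text{ for all }j\ne i\}.$$
Players randomize privately. The *fair share* $\bar\mu$ is the average of the $M$ largest means. A *labeling* of $\mu$ is a permutation of its entries, and $[z]_+=\max\{z,0\}$.

**Regret and gain.** A protocol assigns a strategy to every player. Let $u_i$ be the expected total reward of player $i$ when all follow it. The regret is $R(T)=M\bar\mu T-\sum_i u_i$. The *gain* $G(T)$ is the largest increase in expected reward that one player can obtain by changing her strategy, so the protocol is a $G(T)$-Nash equilibrium. Unless stated otherwise, the deviation may depend on $\mu$. We call the remaining $n=M-1$ players *honest*.

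**Zero means.** Positive results require positive means, even for known $M$. Suppose that one uniformly random arm has mean 1 and all others have mean 0. Some player earns at most $T/M$ on average under the protocol. If she sits on the good arm, the others see only zeros, so she earns at least $(1-n/K)T>T/M$ on average.

**Exp3.** We use one published bound [14, Theorem 3.1]. For adaptively chosen losses $\ell_{k,t}\in[0,1]$, Exp3 tuned for $\tau$ rounds pulls arms $I_t$ with
$$\mathbb E\sum_{t\le\tau}\ell_{I_t,t}-\min_k\mathbb E\sum_{t\le\tau}\ell_{k,t}\le\sqrt{2\tau K\ln K}.\tag{1}$$

## 3 Attacks by a Selfish Player

### 3.1 Unknown Number of Players

**Threat Model.** All players are given the same strategy and are not told $M$. The word "reasonable" is left informal in [2], and we formalize it as follows. A *blind learner* is a strategy that is invariant under relabeling of the arms and has regret $o(T)$, uniformly in $\mu$, when it plays alone. This excludes knowing the best arm in advance, and it excludes committing to a random arm.

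**Attack Algorithm.** Ordinary exploration can fail, because the honest player may find the best arm first and occupy it. A guarded arm is unusually silent, however, and Algorithm 1 looks for this. Its parameters are integers $b,m$, and $N=b^3(2b^6)^b$.

> **Algorithm 1.** Attack against a player who may be alone
>
> 1. Pull uniformly random arms for $N$ rounds. Let $\sigma$ be the round of the first click.
> 2. If exactly one arm gave no click in the first $\min\{b^2\sigma,N\}$ rounds, call it $J$. Otherwise let $J$ be the arm of the first click, or a random arm if there was no click.
> 3. In each later round, pull $J$ with probability $1-1/m$ and a uniformly random arm otherwise.
> 4. If the click rate over the first $\lceil T/m\rceil$ rounds of step 3 is below $1-2/m$, switch to Exp3 for good.

**Analysis.**

**Theorem 1.** *Let $K\ge3$ and $\alpha>0$. Suppose a strategy has $o(T)$ regret when it plays alone, for each $\mu\in(0,1)^K$. Then there are $b$, a sequence $m=m_T$ and $\xi\in(0,\alpha]$ for which Algorithm 1 is a blind learner with the following property. With two players and a uniformly random labeling of $(1,\xi,\dots,\xi)$, it earns at least $(1-\alpha)T$ against the strategy for infinitely many $T$. Following the strategy earns at most $(1+\alpha)T/2$.*

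Step 3 deliberately leaves some clicks undeleted. The honest player then faces a valid instance in which any early observations have positive probability, and its own regret guarantee drives it off the best arm.

### 3.2 Two Players

**Threat Model.** Now $M=2$ is known, the two players may have different strategies, and the deviation is unrestricted.

**Attack against an Arbitrary Protocol.** Let $\mu_{\min}>0$ be the smallest mean. The deviator can spend a fraction $\theta_k=1-\mu_{\min}/\mu_k$ of her time on arm $k$ before it looks worse than the worst arm. Define the *hiding value*
$$H(\mu)=\mu_{\min}+\max\Big\{\sum_kq_k(\mu_k-\mu_{\min}):\ 0\le q_k\le\theta_k,\ \sum_kq_k\le1\Big\}.$$
When $\sum_k\theta_k\le1$, she can make all arms look identical. In every round she independently pulls arm $k$ with probability
$$q_k=1-\lambda/\mu_k,\qquad\lambda=(K-1)\Big/\sum_j\mu_j^{-1}.\tag{2}$$

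**Analysis.**

**Theorem 2.** *Let $M=2$ and $\sum_k\theta_k\le1$. For every protocol and every $T$, some labeling of $\mu$ has*
$$G(T)\ge\big((1-1/K)H(\mu)-\bar\mu\big)T.$$

The theorem makes no assumption on regret. For $\mu=(r\xi,\xi,\dots,\xi)$ with $r\ge 1$, its hypothesis holds and
$$H(\mu)=\xi\Big(r-1+\frac1r\Big),\qquad H(\mu)-\bar\mu=\frac{\xi(r-1)(r-2)}{2r}.\tag{3}$$

## 4 Selfish-Robust Protocols

In this section the players know $M$, have indices $1,\dots,M$, and know a lower bound $\mu_0>0$ on the means. Constants in $O(\cdot)$ depend only on $K$ and $\mu_0$. With $C=C(K,\mu_0)$ sufficiently large, set
$$\gamma=\frac1{18K},\quad\varepsilon=\frac{\gamma\mu_0}4,\quad w=M\lceil C\ln T\rceil,\quad\beta_f=\frac\varepsilon{\sqrt f},\quad F=\Big\lceil\Big(\frac T{\ln T}\Big)^{2/3}\Big\rceil.$$

### 4.1 Learning with Roll Calls

**Protocol.** Time is divided into *frames* of $\Lambda=K(3M-1)w$ rounds. Player $i$ *rotates over* $S=\{s_0<\dots<s_{M-1}\}$ by pulling $s_{(i+t)\bmod M}$ in round $t$. For a player's estimates $\hat\mu$, let
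$$\mathrm{mar}(S)=\min_{k\in S}\hat\mu_k-\max_{k\notin S}\hat\mu_k,\qquad\hat\Delta=\max_{|S|=M}\mathrm{mar}(S).$$

> **Algorithm 2.** Cooperative stage
>
> Every player starts in mode Learn. Modes change only at the ends of frames. The $f$-th Learn frame has four steps.
>
> 1. *Listening.* Rotate over $\{1,\dots,M\}$ for $KMw$ rounds.
> 2. *Roll call.* For each $(j,k)\in[M]\times[K]$, spend a slot of $w$ rounds as follows. Player $j$ pulls uniformly random arms, and each $l\ne j$ sits on its *post*, arm $k+l-j$ modulo $K$. Player $j$ sets $\hat\mu_k$ to $K/(fw)$ times its clicks on arm $k$ in all $(j,k)$ slots so far.
> 3. *Announcement.* Player 1 lets $S$ be its empirical top $M$ arms if $\hat\Delta>6\beta_f$ or $f=F$, and $S=\emptyset$ otherwise. For each $j\ge2$ and $k\in[K]$, for $w$ rounds, every player $l$ sits on arm $l$, except that player 1 sits on arm $j$ if $k\in S$. Player $j$ decodes $k\in S$ if it gets no click.
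> 4. *Decision.* Stay in Learn if $S=\emptyset$, $f<F$ and $\hat\Delta\le10\beta_f$. Accept $S$ if $|S|=M$ and either $\mathrm{mar}(S)>2\beta_f$, or $f=F$ and $\mathrm{mar}(S)\ge-4\beta_F$. Otherwise the decision fails.
>
> A player that accepts $S$ rotates over $S$ in later frames.
>
> A player *raises an alarm* at the end of a frame in which its decision failed, or it got a click on a post in one of its own slots, or $w$ successive pulls of one arm gave no click while it was rotating. The alarm overrides the decision.
>
> After an alarm in frame $f$, the player opens frame $f+1$ with a *sweep*, sitting on each arm for $Mw$ consecutive rounds. From frame $\max\{f+2,4\}$ on, it runs the punishment. It pulls arm 1 in between.

**Analysis.** Let $A_t$ be the deviator's arm and $x^i_t$ the conditional law of $a_{i,t}$ given the past. Her expected total reward is $\mathbb E\sum_tZ_t$, where
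$$Z_t=\mu_{A_t}\prod_{i\text{ honest}}\big(1-x^i_t(A_t)\big).$$
Let $t_0$ be the round of the first honest alarm, or $T$ if there is none.

**Lemma 1.** *If nobody deviates, then $u_i\ge\bar\mu T-O(D(T))$ for every $i$. If one player deviates, the following hold with probability $1-O(1/T)$.*

*(a) An honest player that completes $f$ Learn frames without a click on a post has all estimates within $\beta_f$ of the true means.*

*(b) $\sum_{t\le t_0}Z_t\le\bar\mu t_0+O(D(T))$.*

*(c) All honest players raise their alarms by round $t_0+\Lambda$ and punish in every round after $t_0+2\Lambda$, unless the game ends first.*

Lemma 1 reduces robustness to finding a punishment that holds the deviator to $\bar\mu$ per round. She can ignore the first roll call, so the punishers may start with no usable estimates.

### 4.2 Punishment with Three or More Players

**Attack against the Deviator.** Each honest player keeps a set $U$ of *uncertified* arms and an $\varepsilon$-accurate estimate $\hat\mu_k$ of each other arm. Its target is a conservative estimate of the fair share. Put $\underline\mu_k=\hat\mu_k-\varepsilon$ outside $U$ and $\underline\mu_k=0$ on $U$, and let $v$ be the average of the $M$ largest $\underline\mu_k$. Define
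$$y_k=\begin{cases}4/9&k\in U,\ |U|\le2,\\ \big[1-(v/\underline\mu_k)^{1/n}\big]_+&k\notin U,\ |U|\le1,\\0&\text{otherwise.}\end{cases}\tag{4}$$
The player's *attack distribution* is any probability vector $x$ whose entries are multiples of $\gamma$ and satisfy $x_k\ge y_k+\gamma$.

**Locating the Deviator.** Suppose she uses the arms with frequencies $q$. Apart from collisions among honest players, the click rate of arm $k$ and the joint click rate of arms $j\ne k$ are
$$P_k=\mu_k(1-q_k),\qquad P_{jk}=\mu_j\mu_k(1-q_j-q_k).$$
Attack (2) makes all $P_k$ equal. But she can occupy only one arm at a time, and this shows in the identity
$$P_jP_k-P_{jk}=(\mu_jq_j)(\mu_kq_k).\tag{5}$$

Let $\rho=\varepsilon\mu_0^2/(4K)$ and $\eta=(\varepsilon\mu_0\rho)^2/72$. Given estimates of all $P_k$ and $P_{jk}$, the procedure FIT chooses $\mu'\in[\mu_0,1]^K$ and a probability vector $q'$ that reproduce them within $\eta$. It returns $\mu'$ and a set $V$. If the third largest entry of $q'$ is at least $\rho$, then $V=\emptyset$. Otherwise $V$ consists of two arms with the largest entries of $q'$.

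**Exchanging Records.** Estimating $P_{jk}$ takes the records of two players. To send a bit over a pair of arms, the sender sits for $w$ rounds on one of them, chosen according to the bit. Everyone else pulls uniformly at random. A click on either arm of the pair tells the receiver that the sender is on the other.

If there is no such click, the bit is *erased*. The receiver then *measures* each arm $k$ outside the pair: it takes its clicks on $k$ during this bit and multiplies by $K(1-1/K)^{-(n-2)}/w$.

> **Algorithm 3.** Punishment for $M\ge3$, run by player $i$
>
> If $i$ got no click on a post in frame 1, set $U=\emptyset$ and use the estimates from that frame. Otherwise set $U=[K]$ and regard the owner of that post as the deviator.
>
> If $i$ raised its alarm after frame 2, draw from the attack distribution in every round. Otherwise repeat the following *block*.
>
> 1. For $B$ rounds, draw independently from the current attack distribution $x^i$.
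> 2. Sample $w$ of these rounds uniformly with replacement. Form a message consisting of $x^i$ and the sampled triples $(t,a_{i,t},r_{i,t})$.
> 3. For each ordered pair of players in turn, the first sends its message to the second twice, once over arms $\{1,2\}$ and once over $\{3,4\}$.
> 4. If $U=\emptyset$, do nothing. Otherwise, if both copies of some honest player's message contain an erasure, take the measured values as estimates and set $U=\emptyset$. If not, estimate $P_k,P_{jk}$ by (7) below, run FIT, set $\hat\mu_k=\mu'_k$ for $k\in U\setminus V$, and replace $U$ by $U\cap V$.

Messages have a fixed length of $O(\log^2T)$ bits, so step 3 lasts $L=O(\log^3T)$ rounds. We take $B=\lceil2L/\varepsilon\rceil$. If an instruction is undefined, which happens only on the failure events below, the player acts arbitrarily.

**Analysis.**

**Theorem 3.** *Let $K>M\ge3$. For every $\mu\in[\mu_0,1]^K$, Algorithm 2 with the punishment in Algorithm 3 satisfies*
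$$R(T)+G(T)=O\Big(\min\Big\{\frac{\log T}{\Delta^2},\ T^{2/3}\log^{1/3}T\Big\}\Big).$$

*Proof sketch.* Clicks can be deleted but not forged. After frame 1, each honest player therefore knows either the means or who the deviator is. In the second case, each block gives it either the means or the other honest players' records. By (5), the records reveal all means unless she stayed almost entirely on two arms. If those are its two uncertified arms, she was already being punished. Otherwise $U$ shrinks, and once $|U|\le1$ the attack covers every arm. Each player is caught out in at most two blocks, and the other blocks repay the loss.

The dependence on $T$ is logarithmic, as it is in [2] with richer feedback.

### 4.3 Punishment with Two Players

**Attack against the Deviator.** A lone punisher has no covariances to use. It runs Exp3 for the remaining rounds with its own clicks as *losses*, so it seeks the arm that looks worst.

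**Theorem 4.** *Let $M=2$ and $\mu\in[\mu_0,1]^K$. Algorithm 2 with this punishment has $R(T)=O(D(T))$ and*
$$G(T)\le[H(\mu)-\bar\mu]_+T+O\big(D(T)+\sqrt T\big).$$
*If $H(\mu)<\bar\mu$, then $G(T)=O\big(D(T)+1/(\bar\mu-H(\mu))\big)$.*

When $\sum_k\theta_k\le1$, the linear term matches Theorem 2 to within $T/K$. Call a protocol *robust on* a set of mean vectors if $R(T)$ and $G(T)$ are $o(T)$ at each of them.

**Corollary 1.** *Let $K>M\ge2$, with $M$ known. A protocol robust on $(0,1]^K$ exists if and only if $M\ge3$. For $M=2$ and $0<\xi\le r\xi\le1$, a protocol robust on $[\xi,r\xi]^K$ exists for every $K$ if and only if $r\le2$.*

## 5 Concluding Remarks

We have determined for which known numbers of players selfish robustness is possible with click feedback alone. We have also answered the question of [2] negatively for blind learners, although narrower readings of "reasonable" could have a different answer. Our protocols use player indices and tolerate one deviator. Their constants are large, and the analysis takes $C$ exponential in $M$. Open directions include coalitions, an unknown $M$ that is promised to be at least three, and the exact two-player value when $\sum_k\theta_k>1$.

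# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Call the arm of mean 1 *good* and the others *bad*. Let $\xi_\ell=(2b^6)^{-\ell}$ for $\ell\in[b]$, and fix $T\ge N$.

*Finding the good arm.* First run step 1 with bad arms of mean 0. Let $\sigma_0\in[N]\cup\{\infty\}$ be the round of the deviator's first click. The intervals $[1/(b^3\xi_\ell),\,b^3/\xi_\ell]$ are disjoint, so one of them contains $\sigma_0$ with probability at most $1/b$. Let $\xi$ be the corresponding $\xi_\ell$.

Let $\mathcal T$ be the set of rounds $t\le\min\{\sigma_0,N\}$ in which the honest player pulls a bad arm. In each such round the deviator clicks with conditional probability $1/K$, so $\mathbb E|\mathcal T|\le K$.

Now keep the labeling and both players' randomness, and give the bad arms independent Bernoulli$(\xi)$ draws. Consider four events.

1. $\sigma_0$ lies outside the chosen interval.
2. The honest player's arm draws 0 in every round of $\mathcal T$.
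3. In the first $1/(b\xi)$ rounds, the deviator never pulls a bad arm that draws 1.
4. In the first $b/\xi$ rounds, she pulls every bad arm at least once when it draws 1.

Their failure probabilities sum to at most $1/b+K\xi+1/b+Ke^{-b/K}$. Choose $b$ so that this is at most $\alpha/2$ for every $\ell$, and so that $\xi_1\le\alpha$.

Assume all four events hold. By event 2, the honest player's history is the same in both runs through round $\min\{\sigma_0,N\}$. Hence the deviator's first good click is again at $\sigma_0$, and none of her bad clicks before then is deleted.

If $\sigma_0<1/(b^3\xi)$, then $\sigma=\sigma_0$, and only the good arm clicks by round $b^2\sigma$. At least two arms are silent, so $J$ is the arm of the first click, which is good.

If $\sigma_0>b^3/\xi$, then $1/(b\xi)<\sigma\le b/\xi$. Thus $b/\xi<b^2\sigma\le b^3/\xi\le N$, and the good arm is the only silent one. In total, $\mathbb P(J\text{ good})\ge1-\alpha/2$.

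*Keeping the good arm.* Fix a labeling and $m>1/\xi_b$, and omit step 4 for now. If $J$ is good, the honest player's feedback after round $N$ is that of a lone player facing the means
$$\nu_J=(1-1/K)/m,\qquad\nu_k=\xi\big(1-1/(mK)\big)>\nu_J\quad(k\ne J).$$
Let $c=\min_k\min\{\nu_k,1-\nu_k\}>0$, and condition on the honest player's random seed. Every reward sequence of length $N$ has probability at least $c^N$ when it plays alone against $\nu$. Given that sequence and that $J$ is good, its later history has the same law in both games. So its number $N_J$ of pulls of the good arm satisfies
$$\mathbb E\big[N_J\,\mathbb I\{J\text{ good}\}\big]\le c^{-N}\,\mathbb E_\nu[N_J]=o(T),$$
where the last step is the regret assumption at $\nu$.

The deviator clicks whenever she pulls the good arm and the honest player does not. By Markov's and Hoeffding's inequalities, the probability that $J$ is good and step 4 triggers a switch tends to 0. She therefore earns at least $(1-\alpha/2)(1-1/m)T-o(T)$.

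There are finitely many labelings and values of $\ell$. So for each $m$ there is $T_m$ such that the $o(T)$ term is at most $T/m$ for all of them once $T\ge T_m$. Choose $m_T\to\infty$ with $m_T\le T^{1/4}$ and $T_{m_T}\le T$. For every large $T$, some $\xi_\ell$ then gives her at least $(1-\alpha)T$, and one value of $\ell$ occurs infinitely often. By symmetry, following the protocol gives her at most $\bar\mu T=(1+\xi)T/2$.

*Playing alone.* Algorithm 1 is invariant under relabeling. If the mean reward of step 3 is below $1-3/m$, it switches to Exp3 except with probability $e^{-2T/m^3}$. Otherwise step 3 loses at most $3/m$ per round. For every $\mu$, its regret is at most
$$N+\lceil T/m\rceil+3T/m+Te^{-2T/m^3}+\sqrt{2TK\ln K}=o(T).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

The condition $\sum_k\theta_k\le1$ is equivalent to $\lambda\le\mu_{\min}$. Thus (2) is a probability vector with $q_k\ge\theta_k$, and
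$$\sum_kq_k\mu_k=\mu_{\min}+\sum_kq_k(\mu_k-\mu_{\min})\ge H(\mu).$$

Draw the labeling uniformly. One of the two players earns at most $\bar\mu T$ on average under the protocol, and we let her deviate to (2). Whichever arm $k$ the honest player pulls, it clicks with conditional probability $\mu_k(1-q_k)=\lambda$. Its actions are therefore independent of the labeling, and in each round it meets any given entry of $\mu$ with probability $1/K$.

Given the labeling, her draws are independent of its current action. She therefore earns $(1-1/K)\sum_kq_k\mu_k$ per round on average. Some labeling attains at least the average gain. $\blacksquare$

### A.3 Proof of Lemma 1

Here and below we may take $T$ large, since bounded $T$ is absorbed in the constants. Put $z=\lceil6K\ln T/\mu_0\rceil$. We use the following fact twice.

**Detection.** Suppose that, in each round of an adaptively determined set, an event occurs with conditional probability at least $\mu_0/(3K)$. Then the probability that the first $z$ such rounds all pass without it is at most $(1-\mu_0/(3K))^z\le T^{-2}$.

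*Part (a).* This argument applies whatever the other players do. Call a round in player $j$'s slots *exposed* if some post is not occupied by another player. In an exposed round, $j$ clicks on a post with probability at least $\mu_0/K$. By detection, except with probability $T^{-2}$, fewer than $z$ exposed rounds occur while $j$ has no such click.

In any other round of a slot $(j,k)$, the $M-1$ other players fill the $M-1$ posts, so arm $k$ is free. Hence $j$'s click count differs by at most $z$ from a sum of $fw$ independent Bernoulli$(\mu_k/K)$ variables. By Hoeffding's inequality and a union bound, with probability $1-O(1/T)$,
$$|\hat\mu_k-\mu_k|\le K\sqrt{\frac{\ln T}{fw}}+\frac{Kz}{fw}\le\beta_f$$
for all relevant $j,k,f$. Assume this from now on.

*Consequences of (a).* Each margin, and $\hat\Delta$, is within $2\beta_f$ of its true value. Staying in Learn after frame $f$ therefore implies $\Delta\le12\beta_f\le1/\sqrt f$. So every honest player leaves Learn by the end of frame
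$$f^*=\min\{F,\ 1+\lfloor\Delta^{-2}\rfloor\}.$$
A set accepted before frame $F$ consists of the $M$ best arms. A set accepted in frame $F$ has true margin at least $-6\beta_F$. Thus every accepted set has average mean at least $\bar\mu-\zeta$, where $\zeta=6\beta_F\,\mathbb I\{f^*=F\}$. Since $T/\sqrt F\le F\ln T$,
$$f^*\Lambda+\zeta T=O(D(T)).\tag{6}$$

*No deviation.* With probability $1-O(1/T)$, no $w$ successive collision-free pulls of an arm by a player all give zero. Then, by induction on frames, all players are in the same mode and decode $S$ correctly, and no post clicks.

Two players' margins differ by at most $4\beta_f$. If player 1 sends $\emptyset$, everyone has $\hat\Delta\le10\beta_f$. If it sends a set before frame $F$, everyone's margin exceeds $2\beta_f$. In frame $F$, everyone's margin is at least $-4\beta_F$.

So no alarm is raised, and all players rotate over one set after frame $f^*$. Since $u_i$ is the expected sum of the means of $i$'s collision-free pulls, (6) gives the claimed bound.

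*Part (b).* Consider a complete frame after frame $f^*$, by whose end no honest alarm has been raised. All honest players rotate during it, each with period $M$. If two of them collided, they would do so on the same arm in every period, which raises an alarm. So they occupy distinct arms in every round.

In such a round, $Z_t$ plus the means of the honest players' arms is at most $M\bar\mu$. Over a period, each honest player's arms average at least $\bar\mu-\zeta$. Hence $Z_t$ averages at most $\bar\mu+n\zeta$. At most $f^*+1$ other frames meet $[1,t_0]$, and (6) gives (b).

*Part (c).* The first alarmed player sweeps during the first $KMw$ rounds of the next frame. Every honest player without an alarm rotates during those rounds, whatever its mode. It therefore gets $w$ successive zeros on an arm and raises its alarm at the end of that frame. It sweeps in the following frame and then punishes. $\blacksquare$

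### A.4 Proof of Theorem 3

The regret bound follows from Lemma 1. For the gain we need three more lemmas. Recall that $n\ge2$ and $K\ge4$.

**Lemma 2.** *Suppose the estimates outside $U$ are $\varepsilon$-accurate. Then an attack distribution $x$ exists. It satisfies $\mu_k(1-x_k)^n\le\bar\mu-2\varepsilon$ for all $k$ if $|U|\le1$, and for all $k\in U$ if $|U|=2$.*

*Proof.* Suppose $k\notin U$ and $y_k>0$, and let $s=(v/\underline\mu_k)^{1/n}$. The inequality $(1-s)s^n\le n^n/M^M$ gives
$$y_k\le\frac{n^n}{M^M}\cdot\frac{\underline\mu_k}v.$$
Such arms have $\underline\mu_k>v$, so they are among the $M$ largest and their $\underline\mu_k$ sum to at most $Mv$. Their $y_k$ therefore sum to at most $(n/M)^n\le4/9$.

Thus $\sum_ky_k\le8/9$ for every size of $U$. Rounding each $y_k$ up to a multiple of $\gamma$ and adding $\gamma$ costs at most $2K\gamma=1/9$, so $x$ exists.

For $k\in U$, use $(5/9)^n\le1/M$ to get
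$$\mu_k(1-x_k)^n\le\mu_k/M\le\bar\mu-n\mu_0/M\le\bar\mu-2\varepsilon.$$
For $k\notin U$ and $|U|\le1$, we have $\underline\mu_k(1-y_k)^n\le v\le\bar\mu$ and $\mu_k\le\underline\mu_k+2\varepsilon$. Also $1-x_k\le(1-y_k)(1-\gamma)$. Hence
$$\mu_k(1-x_k)^n\le(1-\gamma)(\bar\mu+2\varepsilon)\le\bar\mu-\gamma\mu_0+2\varepsilon=\bar\mu-2\varepsilon.\qquad\square$$

**Lemma 3.** *Suppose FIT receives estimates within $\eta$ of the statistics of $(\mu,q)$. Then $|\mu'_k-\mu_k|\le\varepsilon$ for all $k\notin V$. If $V\ne\emptyset$, then also $\sum_{k\notin V}q_k\le\varepsilon$.*

*Proof.* A fitting pair exists, since $(\mu,q)$ is one. Put $g_k=\mu_kq_k$, $c_{jk}=g_jg_k$ and $\delta=6\eta$, and use primes for the fitted pair. Then $\mu_k=P_k+g_k$. The statistics of the two pairs differ by at most $2\eta$, so (5) gives $|c_{jk}-c'_{jk}|\le\delta$ for $j\ne k$.

*Case 1: three entries of $q'$ are at least $\rho$.* For any $k$, choose two of them, $j$ and $l$, different from $k$. Then $c'_{jl}\ge(\mu_0\rho)^2$. Since $g_k^2c_{jl}=c_{jk}c_{kl}$, and likewise with primes,
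$$|g_k^2-g_k'^2|\,c'_{jl}\le g_k^2|c'_{jl}-c_{jl}|+|c_{jk}c_{kl}-c'_{jk}c'_{kl}|\le3\delta.$$
Thus $|g_k-g'_k|\le\sqrt{3\delta}/(\mu_0\rho)=\varepsilon/2$, and $|\mu_k-\mu'_k|\le\delta+\varepsilon/2\le\varepsilon$.

*Case 2: $V=\{j,l\}$.* Here $P'_{jl}\le\sum_{k\notin V}q'_k\le K\rho$, so
$$\sum_{k\notin V}q_k=\frac{P_{jl}}{\mu_j\mu_l}\le\frac{K\rho+\delta}{\mu_0^2}\le\frac\varepsilon2.$$
For $k\notin V$, both $g_k$ and $g'_k$ lie in $[0,\varepsilon/2]$. Again $|\mu_k-\mu'_k|\le\delta+\varepsilon/2\le\varepsilon$. $\square$

We now specify the estimates used in step 4 of Algorithm 3. Let $p$ be the honest player of smallest index other than $i$. Player $i$ averages the following quantities over the rounds sampled by $p$, where the products range over honest players:
$$Y_{k,t}=\frac{r_{i,t}\,\mathbb I\{a_{i,t}=k\}}{x^i_k\prod_{l\ne i}(1-x^l_k)},\qquad Y_{jk,t}=\frac{r_{i,t}\,r_{p,t}\,\mathbb I\{a_{i,t}=j,\ a_{p,t}=k\}}{x^i_j\,x^p_k\prod_{l\ne i,p}(1-x^l_j-x^l_k)}.\tag{7}$$

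**Lemma 4.** *With probability $1-O(1/T)$, every honest player's estimates outside $U$ are always $\varepsilon$-accurate. Moreover, every call to FIT satisfies the hypothesis of Lemma 3, with $q$ the deviator's empirical arm frequencies in step 1 of that block.*

*Proof.* For a player that starts with $U=\emptyset$, this is Lemma 1(a).

Otherwise player $i$ clicked on a post in frame 1. All honest players keep their posts in that frame, so the owner of the post is the deviator. By the sweep argument for Lemma 1(c), all honest players raise their alarms by the end of frame 2. They therefore all run the same block schedule from frame 4 on.

*Decoded bits.* An honest sender's arm cannot give the receiver a click. So every decoded bit is correct.

*Erased bits.* Consider one bit from an honest sender, and call the other arm of the pair *vacant*. In each round in which the deviator is not on the vacant arm, $i$ clicks there with conditional probability at least
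$$(\mu_0/K)(1-1/K)^{n-2}\ge\mu_0/(3K).$$
By detection, the probability that the bit is erased although she was elsewhere for at least $z$ rounds is at most $T^{-2}$.

For $k$ outside the pair, count the rounds in which $i$ is the only honest player on $k$ and $X_{k,t}=1$. This count is binomial with parameters $w$ and $(\mu_k/K)(1-1/K)^{n-2}$. Except with probability $2T^{-2}$, it is within $\sqrt{w\ln T}$ of its mean. Outside these failure events, if the bit is erased, the count differs from $i$'s clicks on $k$ by at most $z$. The measurement error is then at most
$$3K\big(\sqrt{w\ln T}+z\big)/w\le\varepsilon.$$
The pairs $\{1,2\}$ and $\{3,4\}$ are disjoint, so erasures in both copies yield measurements of all arms.

*Inputs to FIT.* In the remaining case, $i$ knows all honest messages and can compute (7). Each denominator has $n$ factors, each at least $\gamma$, so the variables lie in $[0,\gamma^{-n}]$. Given the past and $A_t$, their means are
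$$\mu_k\,\mathbb I\{A_t\ne k\}\qquad\text{and}\qquad\mu_j\mu_k\,\mathbb I\{A_t\notin\{j,k\}\}.$$
These means average to $P_k$ and $P_{jk}$ over the $B\ge w$ rounds of step 1.

By the Azuma–Hoeffding inequality, the averages of the variables over step 1 are within $\eta/2$ of $P_k$ and $P_{jk}$. By Hoeffding's inequality for $p$'s independent sample, the sampled averages are within a further $\eta/2$. For large $C$, each of these statements fails with probability at most $2T^{-2}$.

A union bound over the $O(T)$ events, together with Lemmas 2 and 3 and induction on blocks, completes the proof. $\square$

We return to the theorem and work on the events of Lemmas 1 and 4. For honest $i$, define $Z^i_t=\mu_{A_t}(1-x^i_t(A_t))^n\in[0,1]$. By the AM–GM inequality,
$$Z_t\le\frac1n\sum_{i\text{ honest}}Z^i_t.$$
We claim that if $i$ punishes during the last $\tau_i$ rounds, then
$$\sum_{t>T-\tau_i}Z^i_t\le\bar\mu\tau_i.\tag{8}$$

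If $i$ raised its alarm after frame 2, then $U=\emptyset$, and (8) follows from Lemma 2.

Otherwise $\tau_i=T-3\Lambda$. Call a complete block *safe* if it starts with $|U|\le1$, or if it starts with $|U|=2$ and leaves $U$ unchanged. In the second case FIT returned $V=U$, so by Lemma 3 the deviator spent at most $\varepsilon B$ rounds of step 1 outside $U$. In both cases Lemma 2 bounds the sum of $Z^i_t$ over the block by
$$B(\bar\mu-2\varepsilon)+\varepsilon B+L\le\bar\mu(B+L)-L.$$

Every complete block that is not safe shrinks $U$, and $|U|\le2$ after the first block. So at most two complete blocks are not safe. These and the last incomplete block contribute at most $3(B+L)=O(L)$. There are $\Omega(T/\log^3T)$ safe blocks and each saves $L$, so (8) holds for large $T$.

Finally, $\tau_i\le T-t_0$, and all honest players punish after round $t_0+2\Lambda$. Lemma 1(b) and (8) give
$$\sum_tZ_t\le\bar\mu t_0+O(D(T))+2\Lambda+\bar\mu(T-t_0)=\bar\mu T+O(D(T)).$$
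The failure events add $O(1)$ to the expectation. Following the protocol earns at least $\bar\mu T-O(D(T))$, so $G(T)=O(D(T))$. $\blacksquare$

### A.5 Proof of Theorem 4

The regret bound again follows from Lemma 1. Condition on the history when punishment begins, with $\tau\ge1$ rounds left. Let $q_k$ be the expected fraction of these rounds that the deviator spends on arm $k$, and $c$ the expected fraction with a collision. Put $e_\tau=\sqrt{2K\ln K/\tau}$.

The honest player's expected click rate is at least $\mu_{\min}(1-c)$. By (1) with $\ell_{k,t}=X_{k,t}\mathbb I\{A_t\ne k\}$, it is at most $\mu_k(1-q_k)+e_\tau$ for every $k$. Since $\mu_{\min}=\mu_k(1-\theta_k)$ and $c\ge0$,
$$\mu_{\min}c\ge d-e_\tau,\qquad\text{where }d=\max_k\mu_k[q_k-\theta_k]_+.$$
On the other hand, $\mu_k-\mu_{\min}=\mu_k\theta_k$, so
$$\begin{aligned}\sum_kq_k\mu_k&=\mu_{\min}+\sum_k\min\{q_k,\theta_k\}(\mu_k-\mu_{\min})+\sum_k\theta_k\,\mu_k[q_k-\theta_k]_+\\&\le H(\mu)+d\sum_{k:\,q_k>\theta_k}\theta_k\ \le\ H(\mu)+d.\end{aligned}$$
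Her expected reward per round is at most $\sum_kq_k\mu_k-\mu_{\min}c\le H(\mu)+e_\tau$. Combining this with Lemma 1 yields
$$G(T)\le O(D(T))+\max_{0\le\tau\le T}\Big\{(H(\mu)-\bar\mu)\tau+\sqrt{2\tau K\ln K}\Big\}.$$
This gives the first bound. If $H(\mu)<\bar\mu$, the maximum is at most $K\ln K/\big(2(\bar\mu-H(\mu))\big)$, which gives the second. $\blacksquare$

### A.6 Proof of Corollary 1

For $M\ge3$, Theorem 3 gives $R(T)+G(T)\le C'(K,\mu_0)\,T^{2/3}\log^{1/3}T$. Let $\mu_0$ tend to 0 with $T$ slowly enough that this is $o(T)$. Every positive $\mu$ is eventually covered.

For $M=2$ and $K\ge3$, take $\mu=(1,\xi,\dots,\xi)$. By (3), the coefficient in Theorem 2 tends to $1/2-1/K>0$ as $\xi\to0$. Fix $\xi$ so that it is positive. Some labeling then has linear gain for infinitely many $T$.

Now let $M=2$ and consider $[\xi,r\xi]^K$. If $r\le2$, every $\theta_k$ is at most $1/2$. The maximum defining $H(\mu)$ is then at most its value with weight $1/2$ on each of the two best arms. Hence $H(\mu)\le\bar\mu$, and Theorem 4 applies. If $r>2$, then (3) and Theorem 2 give linear gain on a labeling of $(r\xi,\xi,\dots,\xi)$ once $K$ is large enough. $\blacksquare$
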